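# Policy Optimization from Advantage Signs: Lower Bounds and the Cost of Discarding Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate Ascent Policy Optimization (CAPO) improves a policy using only the signs of its advantages, and it is known to reach error $O(1/T)$ in $T$ iterations. We ask how fast any method with this feedback can be, allowing arbitrary stochastic policies, coordinate selection, memory and randomization. Let $H=1/(1-\gamma)$ and let $K$ be the number of actions. When $K\ge H^{\Omega(1)}$ and $\epsilon\le1/H$ is small, we prove that $\Theta(H\log K\log(1/\epsilon))$ iterations are necessary and sufficient to reach error $\epsilon$ uniformly in the number of states, if each iteration reveals all the signs. Policy iteration needs only $O(H\log(1/\epsilon))$ iterations, so discarding magnitudes has an unavoidable cost. For every other $K$, our bounds agree within a factor $O(\sqrt{\log H})$. We also prove that $\Omega(S\min\{S,H\log(1/\epsilon)\})$ individual signs are needed on $S$ states. Thus, for bounded $K$ and $S\ge H\log(1/\epsilon)$, no adaptive coordinate selection beats the cyclic order by more than a constant factor.

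## 1 Introduction

Su et al. (2023) introduced CAPO, which updates selected coordinates of a softmax policy according to the signs of their advantages. They proved $O(1/T)$ rates for cyclic, randomized and full-batch selection. They emphasized that the method does not need advantage magnitudes, and they proposed the design of faster coordinate generators as a future direction.

The natural benchmark is policy iteration, which uses magnitudes and contracts the error by $\gamma$ per iteration, whatever the number of actions. The known lower bounds do not determine whether signs can match it, for two reasons. (i) They concern particular update rules (Ashutosh et al., 2020; Johnson et al., 2023), and a different rule can solve their hard instances at once. (ii) Signs at stochastic policies carry numerical information. By varying a mixture of two actions and watching the sign of a third, a method can measure ratios of differences of $Q$-values, at all states in parallel. This leaves the following question: *what is the best convergence rate obtainable from advantage signs alone?*

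We construct MDPs made of stages that must be solved in order. A stage reveals nothing useful until its predecessor is partly solved, and then it resists for $\Omega(\log K)$ further iterations.

**Our Contributions.**

- We give a lower bound for every coordinate generator and batch size, on MDPs of small size (Theorem 1).
- Our main result is a dimension-free lower bound that grows with the number of actions (Theorem 2). To our knowledge, it is the first separation between the linear rates attainable from signs and from exact advantages.
- We give an elimination rule that matches these bounds when $K$ is bounded or at least a fixed power of $H$ (Theorem 3). In between, a gap of at most $O(\sqrt{\log H})$ remains.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $\operatorname{sign}(0)=0$. Logarithms without a base are natural.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has a state set $\mathcal S$ of finite size $S$, an action set $\mathcal A$ of size $K\ge2$, rewards in $[0,1]$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. Put $H=1/(1-\gamma)$. A stationary policy $\pi$ has values $V^\pi$, action values $Q^\pi$ and advantages $A^\pi=Q^\pi-V^\pi$. The optimal value is $V^*$. The performance difference lemma (Kakade and Langford, 2002) states that

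$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{h\ge0}\gamma^hA^\pi(s_h,a_h)\,\Big|\,s_0=s\Big].\tag{1}$$

**CAPO.** Given a batch $B_t\subseteq\mathcal S\times\mathcal A$, CAPO changes the softmax parameters by

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t(s,a)\,\mathbb I\{(s,a)\in B_t\}\operatorname{sign}A^{\pi_t}(s,a).\tag{2}$$

Its canonical step size is $\alpha_t(s,a)=\log(1/\pi_t(a|s))$.

**Sign Methods.** A *sign method with batch size $n$* knows $\mathcal S,\mathcal A,\gamma$ and $\rho$. In iteration $t\in[T]$ it chooses any stationary stochastic policy $\pi_t$ and any batch $B_t$ of at most $n$ pairs. It receives $\operatorname{sign}A^{\pi_t}(s,a)$ for all $(s,a)\in B_t$. Finally it outputs a policy $\pi_{T+1}$. All choices may depend on earlier answers and on a random seed. Its *error* is $\mathbb E[V^*(\rho)-V^{\pi_{T+1}}(\rho)]$.

CAPO is a sign method whenever its steps and batches are computed from past policies, past signs and independent randomness. This includes Cyclic, Randomized and Batch CAPO with the canonical step.

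For full batches, $n=SK$, define the dimension-free minimax error

$$\operatorname{err}_T(K,\gamma)=\sup_{S,\rho}\ \inf_{\text{methods}}\ \sup_{\text{MDPs}}\ \text{error}.$$

Let $T_\epsilon(K,\gamma)$ be the least $T$ for which it is at most $\epsilon$.

## 3 Methodology

### 3.1 A Lower Bound With General Coordinate Selection

**Theorem 1.** *Let $M=T\min\{1,n/S\}$, suppose $S\ge120M+18$, and let $\rho$ be a point mass. For every sign method with batch size $n$, some MDP with $S$ states and $K$ actions forces error at least $\frac18\gamma^{60M+6}$ after $T$ iterations.*

*Proof Sketch.* We hide a chain of useful states and give each one a harmful twin. (i) A chain state looks harmful unless the policy prefers every earlier chain state to its twin. (ii) A policy guesses an unseen pair correctly with probability at most $1/2$, and the batch must also touch the right state. (iii) Each link shrinks the attainable value by only $\gamma^2$. Appendix A gives the full proof.

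**Remark 1.** Take $n=1$, $\gamma\ge1/2$, $S\ge36$ and $\epsilon$ below a small absolute constant. Theorem 1 then shows that error $\epsilon$ requires $\Omega(S\min\{S,H\log(1/\epsilon)\})$ signs.

### 3.2 A Lower Bound With Many Actions

With full batches, Theorem 1 is compatible with the rate of policy iteration. Our main theorem rules that rate out when there are many actions.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $\gamma\in[1/2,1)$, $K\ge2$ and $T\ge1$,*

$$\operatorname{err}_T(K,\gamma)\ \ge\ c_1\exp\Big(-c_2\,\frac{T}{H}\cdot\frac{\log(KH)}{\log^2K}\Big).$$

*Proof Sketch.* Each stage has many two-action states, called gates, and a few $K$-action states, called selectors.

(i) Selector actions lead to different mixtures of two populations of gates. Both populations carry the same average risk. In one of them the risk is concentrated on a few gates, which an informed policy can avoid. Until the stage opens, the method cannot tell the gates apart, so the populations have almost equal value. Tiny random rewards then determine every sign at the selectors.

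(ii) After the stage opens, the selector actions form $\Theta(\log K)$ nested levels. The tiny rewards have a hidden scale, which prevents their use for precise measurement. An iteration then uncovers only $O(1)$ levels per selector on average.

(iii) Partial progress at one selector could open the next stage early. Placing $O(\log(KH)/\log K)$ selectors in series prevents this.

Appendix B gives the full proof.

### 3.3 Matching Rates With Specific Coordinate Selection Rules

Both rules below maintain a deterministic policy, started arbitrarily. They switch only to actions of positive advantage. Such a switch is the limit of (2) on one coordinate as $\alpha_t\to\infty$.

- **Cyclic switching** ($n=1$). Examine the pairs $(s,a)$ in cyclic order. Switch $s$ to $a$ if its advantage is positive.
- **Elimination** ($n=SK$). Work in phases of $R=\lceil\log_2K\rceil+2$ iterations. At the start of a phase, set $U(s)=\mathcal A$ for every $s$. In each iteration, delete from $U(s)$ all actions with nonpositive advantage. Then, independently at every state with $U(s)\neq\emptyset$, switch to a uniformly random member of $U(s)$.

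**Theorem 3.** *On every MDP, Cyclic switching has error at most $H\gamma^{\lfloor T/(SK)\rfloor}$, and Elimination has error at most $H\big(1-\frac1{2H}\big)^{\lfloor T/R\rfloor}$.*

The proof is in Appendix C. The cyclic bound is a standard contraction argument, included for comparison with Remark 1.

**Corollary 1.** *There is an absolute constant $\epsilon_0>0$ such that, for $\gamma\ge1/2$ and $\epsilon\le\min\{\epsilon_0,1/H\}$,*

$$\Omega\Big(1+\frac{\log^2K}{\log(KH)}\Big)\ \le\ \frac{T_\epsilon(K,\gamma)}{H\log(1/\epsilon)}\ \le\ O(\log K).$$

*In particular, $T_\epsilon=\Theta(H\log K\log(1/\epsilon))$ if $K$ is bounded or if $K\ge H^\zeta$ for a fixed $\zeta>0$. The two sides always agree within a factor $O(\sqrt{\log H})$.*

*Proof.* Apply Theorem 1 with $n=SK$ and $S$ large, together with Theorems 2 and 3. Use $\gamma\ge4^{-1/H}$ and $\log(H/\epsilon)\le2\log(1/\epsilon)$. If $K\ge H^\zeta$, then $\log(KH)\le(1+1/\zeta)\log K$. If $K\le H$, then $1+\log^2K/\log(KH)\ge2\log K/\sqrt{2\log H}$. ∎

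**Table 1.** Error after $T$ iterations, for $\gamma\ge1/2$. The CAPO rows use uniform distributions in the bounds of Su et al. (2023).

| Feedback | Method | Error |
|---|---|---|
| One sign | Cyclic CAPO | $O(S^3K^2H^5/T)$ |
| One sign | Cyclic switching | $\le H\gamma^{\lfloor T/(SK)\rfloor}$ |
| One sign | Any, if $S\ge120T/S+18$ | $\ge\frac18\gamma^{60T/S+6}$ |
| All signs | Batch CAPO | $O(S^2KH^4/T)$ |
| All signs | Elimination | $O(H)\,e^{-\Omega(T/(H\log K))}$ |
| All signs | Any, if $K\ge H^\zeta$ and $S$ is large | $\Omega(1)\,e^{-O(T/(H\log K))}$ |
| All advantages | Policy iteration (Puterman, 1994) | $\le H\gamma^T$ |

## 4 Discussions

**Signs and Magnitudes.** Finding the best of $K$ actions by comparisons naturally takes about $\log K$ rounds. Since all states are queried in parallel, one might hope to pay this cost only once. Theorem 2 shows that, for $K\ge H^\zeta$, it multiplies both the horizon and the number of digits of accuracy. Sign methods are asymptotically slower than policy iteration as soon as $\log K/\sqrt{\log H}\to\infty$.

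**Designing Coordinate Generators.** Suppose $K$ is bounded, $\epsilon$ is as in Corollary 1, and $S\ge\max\{36,H\log(1/\epsilon)\}$. Then $\Theta(SH\log(1/\epsilon))$ individual signs are necessary and sufficient. The cyclic order attains this bound, so adaptive selection can gain only a constant factor in the worst case.

**Scope of the Bounds.** The instances of Theorem 2 have $\exp(\operatorname{poly}(T,K,H))$ states. The theorem therefore limits dimension-free guarantees and leaves room for better rates on small state spaces. Theorem 1 does not determine the dependence on $K$ for single signs. Neither theorem covers methods that also observe rewards, transitions or advantage magnitudes.

## 5 Related Work

**Lower Bounds for Prescribed Updates.** Johnson et al. (2023) prove that the rate $\gamma^T$ is optimal for policy mirror descent and related greedy updates, from a chosen initial policy. Goyal and Grand-Clément (2023) give a lower bound for value-based methods under a span condition. Barua and Khodadadian (2026) give a tight iteration lower bound for natural policy gradient. Closest to Theorem 2, Ashutosh et al. (2020) show that policy iteration with uniformly random improving actions can need $\Omega(S\log K)$ iterations to terminate. These results restrict the update, whereas ours restrict only the feedback.

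**Random Improving Actions.** The comparison of policies that differ at one state appears in Mansour and Singh (1999). Kalyanakrishnan et al. (2016) use random improving actions to obtain an $O((2+\log(K-1))^S)$ bound for exact solution. Elimination combines these ideas with phases and discounted contraction.

**Oracle Lower Bounds.** Sign queries at deterministic policies correspond to vertex queries in unique sink orientations, for which lower bounds are known (Schurr and Szabó, 2004; arXiv:2612.37748). Those orientations need not come from MDPs, and realizability can change the complexity (Weber and Widmer, 2022). That model also has no stochastic queries. Our use of a hidden chain and a simulated oracle follows a standard approach in optimization (Woodworth and Srebro, 2016; Carmon et al., 2020). The prefix guessing in Theorem 1 is related to the LeadingOnes problem (Droste et al., 2006).

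## 6 Conclusion

With full batches, the feedback used by CAPO supports a dimension-free linear rate. When the number of actions is bounded or at least a fixed power of the horizon, the best exponent per iteration is $\Theta((1-\gamma)/\log K)$. It remains open to close the $O(\sqrt{\log H})$ gap for intermediate $K$, and to decide whether Theorem 2 holds with polynomially many states.

# Appendix

## A Proof of the Lower Bound in Section 3.1

### A.1 Conventions for Both Lower Bounds

We use rewards in $[-1,1]$. Applying $x\mapsto(x+1)/2$ to all rewards puts them in $[0,1]$, preserves every sign and halves the error. States with fewer than $K$ actions are padded with publicly known copies of an action, which reveal nothing further.

Each proof gives a distribution over MDPs that does not depend on the method. By averaging over the seed, it suffices to bound the expected error of deterministic methods. We extend a method arbitrarily to answer sequences that no MDP produces.

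Put $\delta=1/(2H)$, so that $\delta H=1/2$ and $1-2\delta=\gamma$. There are three special states:

- an absorbing state $\bot$ with reward $0$;
- an absorbing state $\dagger$ with reward $-1$;
- the initial state $s_{\rm init}$.

Each has a single action, so its advantage is always zero. An action is *fatal* if it pays $-1$ and moves to $\dagger$. Its $Q$-value is $-H$.

A *gate* $y$ has two actions, *stop* and *go*. Stop pays $0$ and moves to $\bot$. Write $p(y)=\pi(\text{go}|y)$. Then $V^\pi(y)=p(y)Q^\pi(y,\text{go})$, and both advantage signs at $y$ are determined by $p(y)$ and $\operatorname{sign}Q^\pi(y,\text{go})$.

### A.2 Proof of Theorem 1

**The instance.** Let $L=\lceil30M\rceil+2$ and $g_i=\frac12\gamma^{2(i-1)}$. The $S-3$ other states are gates. The hypothesis gives $S-3-2L\ge S/2$. Draw a uniformly random sequence of distinct gates $y_1,z_1,\dots,y_L,z_L$. Write $y_{L+1}=s_{\rm init}$, and call its only action go.

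- At $y_1$, go pays $1/2$ and moves to $\bot$.
- At $y_{i+1}$, go pays $-\gamma\delta g_i$. It moves to $y_i$ with probability $1-\delta$ and to $z_i$ with probability $\delta$.
- At every other gate, including each $z_i$, go is fatal.

Let $w_i=Q^\pi(y_i,\text{go})$. Call $\pi$ *right on pair $i$* if $p(y_i)>p(z_i)$.

**Lemma 1.** *We have $V^*(s_{\rm init})=g_{L+1}$. If $w_i\ge0$, then $\pi$ is right on pairs $1,\dots,i-1$.*

*Proof.* We have $w_1=g_1$ and

$$w_{i+1}=\gamma\big[(1-\delta)p(y_i)w_i-\tfrac12p(z_i)-\delta g_i\big].\tag{3}$$

By induction $w_i\le g_i\le1/2$, and $w_i=g_i$ for the policy that goes exactly at the $y$'s. If $w_{i+1}\ge0$, then (3) gives $p(y_i)w_i>p(z_i)/2$. Hence $w_i>0$ and $p(y_i)>p(z_i)$. Repeating this argument down the chain proves the claim. ∎

**Encoding the answers.** Set $j_1=0$. In iteration $t$, let $k_t$ be the largest $k\in[L-j_t]$ such that

$$B_t\text{ contains an action of }y_{j_t+k},\quad\text{and }\pi_t\text{ is right on pairs }j_t+1,\dots,j_t+k-1.\tag{4}$$

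Let $k_t=0$ if there is no such $k$. Put $j_{t+1}=j_t+k_t$.

By Lemma 1 and maximality, go has negative $Q$-value at every queried gate outside $\{y_1,\dots,y_{j_{t+1}}\}$. For gates inside this set, its value follows from (3). So, given $k_t$, the answer can be reconstructed from the query and the first $j_{t+1}$ pairs.

**Summing over codes.** Fix nonnegative integers $k_1,\dots,k_T$ with sum at most $L$. *Replay* the method with answers reconstructed from this fixed sequence. If it is the sequence of the real run, the replay equals the real run.

In the replay, query $t$ depends only on the first $j_t$ pairs. When $k_t\ge1$, event (4) with $k=k_t$ depends only on the first $j_{t+1}$ pairs.

Expose the pairs in order. By symmetry, a policy that is already determined is right on a fresh pair with conditional probability at most $1/2$. A fresh $y_i$ is uniform among at least $S/2$ gates. It therefore meets an already determined batch with probability at most $\phi=2\min\{1,n/S\}$.

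Thus (4) has conditional probability at most $\phi2^{1-k_t}$. Likewise, the output is right on all remaining pairs with conditional probability at most $2^{-(L-\sum_t k_t)}\le(2/3)^{L-\sum_t k_t}$. Summing over all sequences gives

$$\Pr(\pi_{T+1}\text{ is right on every pair})\le\Big(\frac23\Big)^L\Big(1+\phi\sum_{k\ge1}2^{1-k}\Big(\frac32\Big)^k\Big)^T=\Big(\frac23\Big)^L(1+6\phi)^T.$$

This is at most $(2/3)^Le^{12M}\le4/9$, because $30\log(3/2)>12$. By Lemma 1, with probability at least $1/2$ the output has negative value and loses at least $g_{L+1}$. After rescaling the rewards, the error is at least $\gamma^{2L}/8\ge\gamma^{60M+6}/8$. ∎

## B Proof of the Lower Bound in Section 3.2

If $K<4^{132}$, then $\log(KH)/\log^2K$ is bounded below by an absolute constant. Theorem 2 then follows from Theorem 1 and $\gamma\ge4^{-1/H}$. Otherwise let $m=\lfloor\log_4K\rfloor\ge132$. By padding we may assume $K=4^m$.

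The argument has four steps.

1. Lemma 2 computes the values in a chain of blocks.
2. Lemma 3 shows that unopened blocks give uninformative answers.
3. Lemma 4 gives a short description of the answers of an opened block.
4. Lemma 5 uses this description to show that each block is likely to delay the next one.

### B.1 The Instance

Set

$$\tau=\Big\lfloor\frac m{132}\Big\rfloor,\qquad d=\Big\lceil\frac{2\log_2(2H)}m\Big\rceil,\qquad L=\Big\lceil\frac{2T}\tau\Big\rceil,\qquad g_i=\tfrac12\gamma^{(d+2)(i-1)},$$

$$J=192\,d\,2^{72d\tau},\qquad \Lambda=3^{L(1+dK)(T+1)},$$

$$\xi=\min\Big\{2^{-m-1},\ \frac{g_{L+1}}{2Ld},\ \frac1{32LdK(K+\Lambda)}\Big\},\qquad\eta=\xi^{d(J+1)+1},\qquad N=\Big\lceil\frac{768L(T+1)H^2}{\eta^2}\Big\rceil.$$

There are $L$ blocks, each with $3N$ gates and $d$ *selectors* $\sigma_1,\dots,\sigma_d$. Since $d\tau=O(\log(KH))$, the number of states is $\exp(\operatorname{poly}(T,K,H))$. We omit the block index when it is clear.

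Each block has the following hidden data, all drawn independently.

- **Partition.** Its gates are split uniformly into classes $G,B,F$, each of size $N$.
- **Offsets.** For each selector $r$ and action $a$, the number $b_{r,a}$ is uniform on $[-1,0]$.
- **Chains.** Each selector $r$ has a uniformly random chain $\mathcal A=C_0\supset C_1\supset\dots\supset C_m$ with $|C_j|=4^{m-j}$. Put $C_{m+1}=\emptyset$. An action $a\in C_j\setminus C_{j+1}$ has *level* $j$ and weight $q_{r,a}=2^{j-m}$.
- **Scales.** Selector $r$ has scale $\beta_r=\xi^{e_r}$, where $e_r-(d-r)(J+1)$ is uniform on $[J]$.

These choices ensure

$$\beta_r\le\xi,\qquad\eta\le\xi^2\beta_r,\qquad\beta_{r-1}\le\xi^2\beta_r\ \ (r\ge2).\tag{5}$$

The *good move* of block $1$ pays $1/2$ and moves to $\bot$. The good move of block $i+1$ pays $-\gamma^{d+1}\delta g_i$ and moves to $\sigma_d$ of block $i$. The only action of $s_{\rm init}$ is the good move of a notional block $L+1$.

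At a gate in $G$, go is the good move of its block. At a gate in $B$, go is fatal. At a gate in $F$, the reward and transition law of go are the mixture of these two, with weights $1-\delta$ and $\delta$.

At $\sigma_r$, action $a$ pays $\beta_rb_{r,a}$ and moves

- to $\sigma_{r-1}$ with probability $q_{r,a}$;
- to a uniform gate of $F$ with probability $(1-q_{r,a})\gamma^{r-1}$;
- to $\bot$ otherwise.

Moving to $\sigma_0$ means moving to a uniform gate of $G$ with probability $1-\delta$, and to a uniform gate of $B$ with probability $\delta$.

For a policy $\pi$, let $w_i$ be the $Q$-value of the good move of block $i$. It involves hidden data only from blocks before $i$. Within a block, let $p_G,p_B,p_F$ be the averages of $p(y)$ over the three classes, and put

$$u_r=\sum_a\pi(a|\sigma_r)q_{r,a},\qquad\bar b_r=\sum_a\pi(a|\sigma_r)b_{r,a}.$$

**Lemma 2.** *For every policy and every block $i$, the following hold.*

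*(a) The selector advantages are*

$$A^\pi(\sigma_r,a)=\lambda_r(q_{r,a}-u_r)+\beta_r(b_{r,a}-\bar b_r),\tag{6}$$

*where*

$$\lambda_1=\gamma\big[(1-\delta)w_i(p_G-p_F)-\tfrac12(p_B-p_F)\big],\qquad\lambda_{r+1}=\gamma(\lambda_ru_r+\beta_r\bar b_r).\tag{7}$$

*(b) Go has negative $Q$-value on $B\cup F$. If $w_i<0$ or $\prod_ru_r\le\delta$, then $w_{i+1}<0$.*

*Moreover, $V^*(s_{\rm init})\ge g_{L+1}/2$.*

*Proof.* The expected values on moving to $\sigma_0$ and to $F$ are, respectively,

$$x_0=(1-\delta)p_Gw_i-\tfrac12p_B,\qquad f=p_F\big((1-\delta)w_i-\tfrac12\big).$$

Put $x_r=V^\pi(\sigma_r)$ and $\lambda_r=\gamma(x_{r-1}-\gamma^{r-1}f)$. Then

$$Q^\pi(\sigma_r,a)=\gamma^rf+\lambda_rq_{r,a}+\beta_rb_{r,a}.$$

Averaging over $a$ gives (6) and (7).

Suppose $w_i\le g_i$, which holds for $i=1$. Then go has negative value on $B\cup F$, so $f\le0$. The offsets are also nonpositive. Hence $x_r\le\gamma u_rx_{r-1}$, and

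$$w_{i+1}\le\gamma^{d+1}\Big[(1-\delta)w_i^+\prod_ru_r-\delta g_i\Big]\le\gamma^{d+2}g_i=g_{i+1}.$$

This completes the induction and proves (b).

Finally, consider the policy that goes exactly on the classes $G$ and plays the level-$m$ action at every selector. It satisfies $x_d\ge\gamma^d(1-\delta)w_i-d\xi$. Thus $g_{i+1}-w_{i+1}\le(g_i-w_i)+d\xi$, and $w_{L+1}\ge g_{L+1}-Ld\xi\ge g_{L+1}/2$. ∎

### B.2 Unopened Blocks

Treat the output as query $T+1$. The *opening time* $t_i$ is the first $t\le T+1$ at which $w_i\ge0$ under $\pi_t$, or $\infty$ if there is none. Lemma 2(b) gives $1=t_1\le t_2\le\dots\le t_{L+1}$.

The *default answer* of a block treats go as having negative $Q$-value at every gate. At $(\sigma_r,a)$ it reports $\operatorname{sign}(b_{r,a}-\bar b_r)$.

*Simulation $i$* runs the method with true answers on blocks before $i$ and default answers on all other blocks. It does not depend on the partition, chains or scales of block $i$.

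Let $E$ be the event that the following three statements hold.

- **(E1)** For every $i\in[L]$ and every query of simulation $i$, the averages $p_G,p_B,p_F$ of block $i$ are within $\eta/(4H)$ of the average of $p$ over all its gates.
- **(E2)** At every selector, the offsets of distinct actions differ by at least $2\xi$.
- **(E3)** For every real query $\pi$, selector and action, $|b_{r,a}-\bar b_r|\ge\xi(1-\pi(a|\sigma_r))$.

**Lemma 3.** *We have $\Pr(E)\ge7/8$. On $E$, for every $i\in[L]$, the real run agrees with simulation $i$ up to and including the choice of query $\min\{t_i,T+1\}$. Moreover, block $i$ gives its default answer at all times $t<t_i$.*

*Proof.* For (E1), the queries of simulation $i$ are independent of partition $i$. The mean of a uniformly random $N$-subset of numbers in $[0,1]$ has variance at most $1/N$. By Chebyshev's inequality, (E1) fails with probability at most $48L(T+1)H^2/(N\eta^2)\le1/16$.

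Statement (E2) fails with probability at most $2LdK^2\xi$.

For (E3), condition on all partitions. The answer to a given query is then determined by the $L$ signs of $w_1,\dots,w_L$ and the $LdK$ selector signs. So all real queries lie in a set of at most $\Lambda$ policies that does not depend on the offsets.

Fix one of these policies, a selector and an action. If $\pi(a|\sigma_r)=1$, the required inequality is trivial. Otherwise $(b_{r,a}-\bar b_r)/(1-\pi(a|\sigma_r))$ equals $b_{r,a}$ minus a fixed convex combination of the other offsets. It lies in $(-\xi,\xi)$ with probability at most $2\xi$. Hence (E2) or (E3) fails with probability at most $2LdK(K+\Lambda)\xi\le1/16$. This proves $\Pr(E)\ge7/8$.

Now assume $E$ and use induction on $t$, for all blocks simultaneously. All runs have the same first query. Suppose that $t<t_i$ and that $\pi_t$ is query $t$ of simulation $i$. Since $w_i<0$, the gates of block $i$ give their default answers.

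By (E1), (7) and $|w_i|\le H$, we have $|\lambda_1|\le\eta$. Then (5) and (7) give

$$|\lambda_r|\le\eta+\sum_{r'<r}\beta_{r'}\le3\xi^2\beta_r<\xi\beta_r.$$

Also $|q_{r,a}-u_r|\le1-\pi(a|\sigma_r)$. By (E3), the second term of (6) strictly dominates the first, unless $\pi(a|\sigma_r)=1$, in which case both vanish. So the selectors give their default answers too.

The same argument applies to every block $i'\ge i$, since $t<t_i\le t_{i'}$. The entire real answer therefore equals that of simulation $i$, and their next queries agree. ∎

### B.3 Describing the Answer of a Selector

Fix a selector and a query, and drop the index $r$. Write $\pi(C)$ for the probability that the query assigns to a set $C$ of actions at this selector.

Given a *depth* $j\in\{0,\dots,m\}$, define the *jump* $k$ as the largest $k\in[m-j]$ with

$$\pi(C_{j+k})>3^{-k}\pi(C_j),\tag{8}$$

or $k=0$ if there is none. The *new depth* is $j'=\min\{m,j+k+2\}$.

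Let $\ell\in\{0,\dots,m\}$ minimize $|2^{\ell-m}-u|$, with ties broken downward. Call the query *regular* at this selector if neither $|\lambda|$ nor $|\lambda(2^{\ell-m}-u)|$ lies in $[\xi\beta,\beta/\xi]$.

**Lemma 4.** *We have $u\le2^{j+k+1-m}$. If (E2) holds and the query is regular, the selector's answer is a fixed function of*

- *the query, the offsets, $j$ and $k$;*
- *the sets $C_0,\dots,C_{j'}$;*
- *one additional label in $[81]$.*

*This function does not otherwise involve $\lambda$, $\beta$ or the deeper sets.*

*Proof.* Put $\hat u=\sum_a\pi(a)\min\{q_a,2^{j+k-m}\}$, which is determined by the first two items. By maximality of $k$,

$$0\le u-\hat u=\sum_{v=k+1}^{m-j}2^{j+v-1-m}\pi(C_{j+v})\le2^{j-m}\pi(C_j)\cdot\frac12\sum_{v\ge1}\Big(\frac23\Big)^v=2^{j-m}\pi(C_j)\le\hat u.$$

Thus $\hat u\le u\le2\hat u\le2^{j+k+1-m}$.

The label records four choices, each with at most three possibilities.

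1. **The level $\ell$.** The midpoints between consecutive weights form a geometric sequence of ratio $2$. At most two lie in $[\hat u,2\hat u]$, so $\hat u$ leaves at most three values for $\ell$. Since $\ell\le j+k+1$, both $C_\ell$ and $C_{\ell+1}$ are available.
2. **One exceptional sign.** By (E2), at most one action has $|b_a-\bar b|<\xi$. The query and offsets identify it, and we record its sign. For all other actions, the second term of (6) has absolute value in $[\xi\beta,\beta]$.
3. **The other actions of level $\ell$.** They share the first term $\lambda(2^{\ell-m}-u)$ of (6). By regularity, their signs are all positive, all negative, or all given by $\operatorname{sign}(b_a-\bar b)$.
4. **The remaining actions.** They satisfy $\xi\le2^{-m-1}\le|q_a-u|\le1$. If $|\lambda|<\xi\beta$, their signs are $\operatorname{sign}(b_a-\bar b)$. If $|\lambda|>\beta/\xi$, their signs are $\operatorname{sign}\lambda$ on $C_{\ell+1}$ and $-\operatorname{sign}\lambda$ outside $C_\ell$. This gives three patterns.

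Together these choices determine every sign. ∎

### B.4 The Delay Caused by One Block

Call block $i$ *fast* if $t_{i+1}\le T+1$ and $t_{i+1}-t_i<\tau$.

**Lemma 5.** *For every $i\in[L]$, we have $\Pr(E\text{ holds and block }i\text{ is fast})\le1/16$.*

*Proof.* Condition on all hidden data except the chains and scales of block $i$. We may assume (E2). Simulation $i$ is now fixed, and so is the first time $t^\circ$ at which one of its queries has $w_i\ge0$. On $E$, Lemma 3 gives $t_i=t^\circ$. If there is no such time, the event in the lemma is empty.

Call iterations $t^\circ,t^\circ+1,\dots$ *steps* $1,2,\dots$. Give every selector of block $i$ depth $0$ at step $1$, and update its depth as in Section B.3. Put $Z=64d\tau$. Call step $h$ *bad* if either of the following holds:

- **(I)** the jumps of all $d$ selectors in steps $1,\dots,h$ sum to at least $Z$;
- **(II)** the query at step $h$ is not regular at some selector of block $i$.

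**A fast block has a bad step.** If (I) fails at a step $h\le\tau$, Lemma 4 gives

$$\prod_ru_r\le2^{Z+2d\tau-dm}=2^{66d\tau-dm}\le2^{-dm/2}\le\delta.$$

Then $w_{i+1}<0$ by Lemma 2(b). So if $E$ holds and block $i$ is fast, there is a first bad step $h\le\tau$, and it occurs no later than time $t_{i+1}$.

**Replays.** A *code* lists the jumps and labels of the $d$ selectors over some initial steps, with each jump in the range allowed by its depth. A code determines the depths. For a fixed code, continue simulation $i$ from query $t^\circ$ with the following answers:

- true answers on earlier blocks and on the gates of block $i$, which depend only on the query and the conditioned data;
- default answers on later blocks;
- answers decoded by Lemma 4 on the selectors of block $i$, with the decoder extended arbitrarily to unused labels.

In this replay, each query depends on the chains of block $i$ only through their sets up to the current depths. It does not depend on the scales of block $i$.

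Before the first bad step $h$ above, all real queries are regular in block $i$. By Lemma 3, later blocks also answer by default during those steps. Hence the real run agrees, through the query of step $h$, with the replay of its own code for steps $1,\dots,h-1$. We may therefore take a union bound over replays.

**Type (I).** Fix a code for $h-1$ steps, together with jumps for step $h$. Given $C_0,\dots,C_j$, the set $C_{j+k}$ is a uniform subset of $C_j$ of relative size $4^{-k}$. By Markov's inequality, a query that is already determined satisfies (8) with conditional probability at most $(3/4)^k$.

Event (8) is determined by the sets up to the new depth, and the chains of different selectors are independent. Expose the sets step by step, to the depths prescribed by the code. It follows that the replay has the prescribed jumps with probability at most $(3/4)^{\Sigma}$, where $\Sigma$ is their sum.

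If $\Sigma\ge Z$, then $(3/4)^\Sigma\le(5/6)^Z(9/10)^\Sigma$. Summing over jumps, labels and $h$, type (I) contributes at most

$$\Big(\frac56\Big)^Z\sum_{h=1}^\tau(81\cdot10)^{dh}\le2^{-16d\tau}\cdot2\cdot2^{10d\tau}\le\frac1{32}.$$

**Type (II).** The jumps before the first bad step sum to less than $Z$. There are at most $2^{Z+v}$ nonnegative integer vectors of length $v$ with sum less than $Z$. So the number of codes to consider is at most

$$\sum_{h=1}^\tau81^{d(h-1)}2^{Z+d(h-1)}\le2^{72d\tau}.$$

Fix one such code and all the chains. The replay's query at step $h$ is then fixed. By (7), the two quantities that define regularity at selector $r$ depend on the scales only through $\beta_1,\dots,\beta_{r-1}$.

Each quantity lies in $[\xi^{e_r+1},\xi^{e_r-1}]$ for at most three of the $J$ possible values of $e_r$. The query is therefore irregular at some selector with probability at most $6d/J$. Type (II) contributes at most $2^{72d\tau}\cdot6d/J=1/32$.

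Adding the two contributions proves the lemma. ∎

### B.5 Proof of Theorem 2

If $t_{L+1}\le T+1$, then $\sum_{i=1}^L(t_{i+1}-t_i)\le T\le L\tau/2$. In that case at least $L/2$ blocks are fast. Lemmas 3 and 5 and Markov's inequality give

$$\Pr(t_{L+1}\le T+1)\le\frac18+\frac{L/16}{L/2}=\frac14.$$

So with probability at least $3/4$, the output satisfies $V^{\pi_{T+1}}(s_{\rm init})=w_{L+1}<0$. By Lemma 2, the error after rescaling the rewards is at least

$$\frac34\cdot\frac12\cdot\frac{g_{L+1}}2=\frac3{32}\gamma^{(d+2)L}.$$

Use $\gamma\ge4^{-1/H}$, $L\le2T/\tau+1$ and $d+2\le2H$. The error is then at least

$$\frac3{512}\exp\Big(-2\log4\cdot\frac TH\cdot\frac{d+2}\tau\Big).$$

Finally, $\tau\ge m/264$ and $d+2\le(3m+2\log_2(2H))/m$. Hence $(d+2)/\tau=O(\log(KH)/\log^2K)$, which proves the theorem. ∎

## C Proof of the Convergence Rates in Section 3.3

Both rules switch only to actions of positive advantage. By (1), the functions $V^{\pi_t}$ and $Q^{\pi_t}$ are therefore pointwise nondecreasing in $t$.

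**Lemma 6.** *Condition on the history before a phase of Elimination. For each state $s$, the set $U(s)$ is empty at the end of the phase with probability at least $1/2$.*

*Proof.* Consider a draw from a nonempty set $U=U(s)$ that is followed by another iteration of the same phase. Condition on the past and on the simultaneous draws at all other states. For $a\in U$, let $\pi^a$ be the policy that results from drawing $a$.

An action $a'\in U$ survives the next deletion only if $A^{\pi^a}(s,a')>0$. The policies $\pi^a$ and $\pi^{a'}$ agree outside $s$, so (1) then gives $V^{\pi^{a'}}(s)>V^{\pi^a}(s)$. At most $\binom{|U|}2$ ordered pairs $(a,a')$ satisfy this strict inequality. Since $a$ is uniform, the expected number of survivors is at most $|U|/2$.

A phase contains $R-1$ such rounds. The final expected size of $U(s)$ is thus at most $K2^{-(R-1)}\le1/2$, and Markov's inequality finishes the proof. ∎

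*Proof of Theorem 3.* Fix an optimal deterministic policy $\pi^*$, with transition matrix $P^*$. Let $\pi$ and $\pi'$ be the policies at the start and end of a cycle or phase. Put $\Delta=V^*-V^\pi$ and $\Delta'=V^*-V^{\pi'}$. We always have $\Delta'\le\Delta$.

Suppose $A^{\pi_t}(s,\pi^*(s))\le0$ for some policy $\pi_t$ between $\pi$ and $\pi'$, inclusive. Then

$$V^{\pi'}(s)\ge V^{\pi_t}(s)\ge Q^{\pi_t}(s,\pi^*(s))\ge Q^\pi(s,\pi^*(s)),$$

and hence

$$\Delta'(s)\le\gamma(P^*\Delta)(s).\tag{9}$$

Under Cyclic switching, the supposition holds just after $(s,\pi^*(s))$ is processed. So each cycle contracts $\|\Delta\|_\infty$ by $\gamma$.

Under Elimination, the supposition holds whenever $U(s)$ becomes empty. Lemma 6, (9) and $\Delta'\le\Delta$ give

$$\mathbb E[\Delta'(s)\mid\pi]\le\tfrac12\Delta(s)+\tfrac12\min\{\Delta(s),\gamma(P^*\Delta)(s)\}\le\tfrac12\Delta(s)+\tfrac\gamma2(P^*\Delta)(s).$$

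Taking expectations, each phase contracts $\max_s\mathbb E\Delta(s)$ by $(1+\gamma)/2=1-1/(2H)$. Initially $\|\Delta\|_\infty\le H$, and an incomplete cycle or phase cannot increase the error. Both bounds follow. ∎
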